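# A SHORT PROOF OF THE CONVERGENCE RATE OF SEQUENTIAL REFINEMENT WITH REASSESSMENT

Claude

*Autonomous unpublished manuscript*

Hall and Molchanov (2003) proposed a method, "sequential refinement with reassessment," for locating a jump in a regression curve to within $e^{-\rho n}$ from $n$ adaptively placed observations, where $\rho\to0$ arbitrarily slowly. We give a short proof of this rate, for the same estimator and the same range of batch sizes and contraction factors. The proof consists of two deterministic lemmas, the strong law of large numbers and a union bound. The errors need only be independent and identically distributed with zero mean. We make explicit a condition, tacit in the original argument, that relates the critical point of the test to the size of the jump, and we show that it cannot be removed. The companion results on coverage probability and on fault lines follow from the same lemmas, given exponential moments and a reliable starting value.

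*AMS subject classifications.* Primary 62L12; secondary 62G20.

*Key words and phrases.* Backtracking, changepoint, fault line, noisy search, sequential design.

## 1. Introduction

Suppose a regression curve is smooth except for one jump, and that we may measure it, with error, at $n$ places chosen in turn. In the absence of error, bisection would find the jump with exponential accuracy. In its presence, one wrong turn can spoil every later step. Hall and Molchanov (2003), referred to below as HM, met this difficulty by sampling in batches on shrinking intervals, and retreating to an earlier interval when a likelihood-ratio test no longer detects the jump. Their main result, Theorem 4.1, states that this sequential refinement with reassessment (SRR) can be tuned to have error at most $e^{-\rho n}$, with probability tending to 1, for any given $\rho=\rho(n)\downarrow0$.

The proof in HM expands the test statistic into a series of terms, derives three limit relations for a single batch, and then studies the lengths of runs of significant and nonsignificant results. A strong approximation by Brownian motion is added to obtain a rate for the coverage probability.

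Our argument uses one event per batch, namely that the partial sums of the errors, counted outward from the jump, stay between two straight lines. When this event occurs the batch cannot mislead the algorithm. If it fails in $B$ of the $\ell$ batches, then a count shows that at least $\ell-3B$ correct refinements survive, in whatever order the failures come. There is no need to study runs, to know the power of the test when the jump is off center, or to approximate by a Gaussian process. The assumption of finite variance also disappears.

One hypothesis that we state is not printed in HM's theorem: the critical point must be matched to the size of the jump, as at (4.1) below. This holds automatically under the normalization in which HM's proof is written. We show that whenever it is violated, the theorem is false for the method with nested intervals.

The ideas behind both lemmas have a history. That a backtracking search succeeds once a large enough fraction of its steps are correct is the principle of the noisy binary search of Feige, Raghavan, Peleg and Upfal (1994); see also Karp and Kleinberg (2007) and Cheshire, Ménard and Carpentier (2021). The closest work to ours is that of Lazzaro and Pike-Burke (2025), who applied the principle to changepoints. They treat a different algorithm, a piecewise constant curve and sub-Gaussian errors; Graf and Thuot (2026) build on their method to handle several jumps. Comparing the linear decay of a least-squares criterion with partial sums started at the changepoint is likewise a standard device, used by Bai (1994) and by HM. Multistage methods without reassessment were studied by Lan, Banerjee and Michailidis (2009). Our contribution is to put these two ideas in a form that applies directly to SRR, for which we know of no proof other than the original.

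## 2. One-dimensional problem

### 2.1. Model and pilot estimator

On an interval $\mathcal I$ with interior point $\theta_0$, let

$$f(x)=g_1(x)+g_2(x)I(x>\theta_0),\qquad |g_1'|,\,|g_2'|\le L,\qquad \gamma\equiv g_2(\theta_0)\ne0. \tag{2.1}$$

A measurement at $x$ returns $f(x)+\varepsilon$, where the errors are independent and identically distributed with zero mean.

Of the $n$ observations, $n_2\ge\delta_0n$ are reserved for the sequential phase, where $\delta_0>0$ is fixed. The others provide a pilot estimator $\tilde\theta$. As in HM, we assume that for some $\beta>0$ and every $\alpha>0$,

$$P(|\tilde\theta-\theta_0|>\alpha n^{-\beta})\to0. \tag{2.2}$$

The sequential phase consists of $\ell=\lfloor n_2/m\rfloor\ge1$ batches of size $m$.

### 2.2. Likelihood-ratio test

A *batch* on $[z-h,z+h]$ comprises new observations $Y_i$ at the points $x_i=z-h+2hi/(m+1)$, $1\le i\le m$. Put

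$$T(x_j)=m^{-1}j(m-j)(\bar Y_1-\bar Y_2)^2,$$

where $\bar Y_1$ and $\bar Y_2$ are the averages of $Y_i$ over $i\le j$ and $i>j$.

Fix $0<C<\frac12$ and $c>0$, and call $t=j/m$ *admissible* if $C\le t\le1-C$. We maximize $T(x_j)$ over admissible values, breaking ties by any rule. The batch is *significant* if the maximum exceeds $mc$. HM write $c=\xi(1-\xi)$, with $C\le\xi<\frac12$.

### 2.3. Sequential refinement with reassessment

Let $\lambda>0$ and $r=\lambda/m$, and choose half-widths satisfying

$$h_0=n^{-\beta},\qquad rh_{k-1}\le h_k\le r^k\quad(k\ge1). \tag{2.3}$$

This includes $h_k=r^k$, the formula in Section 2.2 of HM. It also includes the nested version $h_k=n^{-\beta}r^k$, in which all widths are scaled to the preliminary interval.

The algorithm keeps a stack of intervals $\mathcal I_0,\ldots,\mathcal I_k$. The index is the *depth*, as in Figure 1 of HM, and $\mathcal I_j$ has half-width $h_j$. At first the stack holds only $\mathcal I_0$, with center $\tilde\theta$. Each batch is drawn on the top interval $\mathcal I_k$, with one of three consequences.

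1. If the batch is significant, a new interval $\mathcal I_{k+1}$, with center at the maximizer of $T$, is placed on the stack.
2. If it is not significant, and either $k=0$ or this is the first batch on $\mathcal I_k$, the stack is unchanged, so that the test is repeated.
3. Otherwise $\mathcal I_k$ is removed.

Intervals created at different times are regarded as distinct. Thus *an interval other than $\mathcal I_0$ receives at most two nonsignificant batches*. The estimator $\hat\theta_{\rm SRR}$ is the center of the last interval to be created.

## 3. Spatial problem

In the plane, let

$$f(x)=g_1(x)+g_2(x)I\{x^{(2)}\le\psi(x^{(1)})\}, \tag{3.1}$$

where $g_1$ and $g_2$ have uniformly bounded directional derivatives, $|g_2|$ is bounded away from zero on the graph of $\psi$, and $\psi$ has $s\ge1$ bounded derivatives. We wish to estimate $\psi$ to within $O(\delta)$ on a bounded interval, say $[0,1]$.

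On each vertical line, $f$ has the form (2.1). We may therefore apply SRR on transects about $\delta^{1/s}$ apart, use each estimate as the pilot for its neighbor, and interpolate. Vertical transects replace the arcs used by HM, and remove the need to estimate tangents.

## 4. Theoretical properties

Call the assumptions of Section 2 conditions $(\mathrm C_1)$, and write $v(t)=t(1-t)$. A jump at an admissible relative position $p$ gives a maximum of $T$ close to $m\gamma^2v(p)$. Accordingly we ask that

$$v(C)<c/\gamma^2<\tfrac14. \tag{4.1}$$

The second inequality makes a central jump detectable. The first prevents the test from accepting a jump that lies outside the range over which $T$ is maximized.

**Theorem 4.1.** *Assume $(\mathrm C_1)$ and (4.1). Given $\rho=\rho(n)\downarrow0$, let $m$ and $\lambda$ tend to infinity with $\lambda/m\to0$ and $(m\rho)^{-1}\log(m/\lambda)\to\infty$. Then*

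$$P(|\hat\theta_{\rm SRR}-\theta_0|\le e^{-\rho n})\to1. \tag{4.2}$$

The proof also shows that (4.2) holds for suitable fixed $m$, $\lambda$ and $\rho>0$, depending on the model. This gives result (4.3) of HM.

Condition (4.1) enters HM's argument through their relations (6.5) and (6.6). These place the transition between significance and nonsignificance at relative position $\xi$, which presupposes $\gamma^2=1$, and they take $\xi$ strictly greater than the trimming parameter. When $\gamma^2=1$, (4.1) reads simply $C<\xi<\frac12$. Theorem 4.4 below shows that neither inequality can be relaxed, even to equality.

Next we give a rate for the probability at (4.2).

**Theorem 4.2.** *Assume $(\mathrm C_1)$, that $c<\gamma^2/4$, that the errors have a finite moment generating function near the origin, and that the probability at (2.2) is $O(n^{-D})$ for all $\alpha,D>0$. Suppose*

$$m/n+\lambda/m+\lambda^{-1}\log n\to0,$$

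*and put $\rho=C_1m^{-1}\log(m/\lambda)$, where $0<C_1<\delta_0$. Then the probability at (4.2) is $1-O(n^{-D})$ for all $D>0$.*

HM's Theorem 4.2 assumes in addition that $(\log n)^2/m\to0$, and its proof yields an unspecified $C_1>0$. A requirement on the pilot is left unstated there. One is needed, since the algorithm never moves farther than $\sum_kh_k$ from $\tilde\theta$.

**Theorem 4.3.** *Assume the model of Section 3, with independent and identically distributed errors having zero mean and a finite moment generating function near the origin. Suppose, as in HM, that a starting point is available which lies within $O(\delta)$ of the segment to be estimated, with probability $1-O(\delta^D)$ for all $D>0$. Then for each $\zeta>0$ and all small $\delta$, at most $\delta^{-1/s}|\log\delta|^{1+\zeta}$ sequential observations suffice to estimate $\psi$ to within $O(\delta)$, uniformly on $[0,1]$, with probability $1-O(\delta^D)$ for all $D>0$.*

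The last result explains the presence of (4.1). It is not used in proving the others.

**Theorem 4.4.** *Let $\gamma\neq0$, $c>0$ and $0<C<\frac12$ violate (4.1), and take $h_k=n^{-\beta}r^k$. Then there are a model with jump $\gamma$ and errors of finite variance, a pilot, and sequences $m,\lambda,\rho$, satisfying all other hypotheses of Theorem 4.1, for which the probability at (4.2) tends to 0.*

## 5. Proofs

### 5.1. Preliminaries for proofs of Theorems 4.1–4.3

Using (4.1), fix $\alpha\in(0,\frac18)$ such that

$$v(C)+\alpha\le c/\gamma^2\le\tfrac14-\alpha, \tag{5.1}$$

and put $A=500/C^2$, $\eta=\alpha^2/(16A)$ and $a=\eta|\gamma|/2$. Call an interval $[z-h,z+h]$ *accurate* if $|z-\theta_0|\le\alpha h$.

Throughout this subsection we condition on the pilot data and assume that

$$\mathcal I_0\text{ is accurate},\qquad \lambda\ge4/\alpha,\qquad h_0+r\le d_0, \tag{5.2}$$

where the constant $d_0\in(0,\frac12]$ is so small that $4Ld_0\le a$ and $\theta_0\pm2d_0\in\mathcal I$. By (2.3), every design point $x$ then lies within $h_0+\sum_kh_k\le2d_0$ of $\theta_0$. Hence $f(x)$ differs from $g_1(\theta_0)+\gamma I(x>\theta_0)$ by at most $a$.

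For a given batch, let $i_0\in\{0,\ldots,m\}$ be the number of design points not exceeding $\theta_0$, and let $S_j=\varepsilon_1+\cdots+\varepsilon_j$. Call the batch *regular* if

$$|S_j-S_{i_0}|\le a(|j-i_0|+\lambda)\qquad\text{for }0\le j\le m.$$

Since $i_0$ is determined by the past, the conditional probability that a batch is irregular is at most

$$\pi(\lambda)\equiv2P\Big\{\sup_{j\ge0}(|S_j|-aj)>a\lambda\Big\},$$

where $S_j$ now refers to an infinite sequence of errors. The supremum is almost surely finite, by the strong law of large numbers. Therefore $\pi(\lambda)\to0$ as $\lambda\to\infty$.

**Lemma 5.1.** (a) *A regular batch on an accurate interval is significant.* (b) *A regular, significant batch on any interval creates an accurate interval.*

*Proof.* Write $Y_i=g_1(\theta_0)+\gamma\{I(i>i_0)+e_i\}$ and $E_j=e_1+\cdots+e_j$. Regularity and the bound on $f$ give $|E_j-E_{i_0}|\le\eta(|j-i_0|+\lambda)$, and in particular $|E_m|\le2\eta m$. With $t=j/m$ and $p=i_0/m$,

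$$Q(t)\equiv\frac{T(x_j)}{m\gamma^2}=\frac{\{K(t)+W(t)\}^2}{v(t)},$$

where $K(t)=\min(t,p)-tp$ and $W(t)=(tE_m-E_j)/m$. We split $Q$ as $K^2/v+R$.

The first part equals $v(p)$ at $t=p$, and

$$K(t)^2/v(t)\le v(p)(1-|t-p|). \tag{5.3}$$

Indeed, for $t\le p$ the left side equals $v(p)[1-(p-t)/\{p(1-t)\}]$, and the case $t\ge p$ is symmetric.

The second part is $R=WG$, where $G=(2K+W)/v$. The bounds on $E_j$ give $|W(t)-W(p)|\le3\eta(|t-p|+r)$, and hence $|W|\le9\eta$, because $W(0)=0$. Also $0\le K\le\frac14$, both $K$ and $v$ are 1-Lipschitz, and $v\ge C/2$ at admissible points. At such points, therefore, $|G|\le10/C^2$ and $|G(t)-G(p)|\le45(|t-p|+r)/C^2$. It follows that

$$|R(t)|\le A\eta,\qquad |R(t)-R(p)|\le A\eta(|t-p|+r), \tag{5.4}$$

the first bound holding for admissible $t$, and the second when $p$ is admissible too. Recall that $A\eta=\alpha^2/16$.

(a) On an accurate interval, $|p-\frac12|\le\alpha/2+1/m\le\alpha$. So $v(p)\ge\frac14-\alpha^2>v(C)$, which makes $p$ admissible, and

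$$Q(p)\ge\tfrac14-\alpha^2-\alpha^2/16>c/\gamma^2.$$

(b) Let the maximum be attained at $t=j/m$, and put $d=|t-p|$. By significance, (5.3) and (5.4),

$$v(p)\ge Q(t)-\alpha^2/16>v(C)+\alpha/2.$$

Thus $p$ is admissible, and so

$$0\le Q(t)-Q(p)\le-\alpha d/2+\alpha^2(d+r)/16.$$

This gives $d\le\alpha r/4$. Moreover $1/m=r/\lambda\le\alpha r/4$. If the batch was drawn at depth $k$, then

$$|x_j-\theta_0|\le2h_k(d+1/m)\le\alpha rh_k\le\alpha h_{k+1}.\qquad\square$$

**Lemma 5.2.** *If the number $B$ of irregular batches is less than $\ell/3$, then $|\hat\theta_{\rm SRR}-\theta_0|\le3r^{\ell-3B}$.*

*Proof.* Suppose $B_+$ of the irregular batches are significant and $B_-$ are not. By Lemma 5.1(b), at most $B_+$ inaccurate intervals are ever created. By Lemma 5.1(a), every regular nonsignificant batch is drawn on one of them, so there are at most $2B_+$ such batches.

At least $\ell-B-2B_+$ batches are therefore regular and significant, and each creates an accurate interval. An accurate interval can be removed only by an irregular nonsignificant batch. Hence at least

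$$\ell-B-2B_+-B_-\ge\ell-3B$$

accurate intervals remain at the end, not counting $\mathcal I_0$. One of them has depth $k\ge\ell-3B$.

That interval was on the stack just after the last interval was created. The centers of the intervals at depths $j$ and $j+1$ of a stack differ by at most $h_j$. Consequently

$$|\hat\theta_{\rm SRR}-\theta_0|\le\alpha h_k+\sum_{j\ge k}h_j\le3r^k.\qquad\square$$

By successive conditioning, any $i$ specified batches are all irregular with probability at most $\pi(\lambda)^i$. There are at most $2^\ell$ sets of $\lceil\ell/6\rceil$ batches. So under (5.2), Lemma 5.2 gives

$$P\big(|\hat\theta_{\rm SRR}-\theta_0|>3r^{\ell/2}\big)\le P(B\ge\ell/6)\le\{2\pi(\lambda)^{1/6}\}^{\ell}. \tag{5.5}$$

### 5.2. Proof of Theorem 4.1

By (2.2), and since $\lambda\to\infty$ and $r\to0$, condition (5.2) holds with probability tending to 1. The right side of (5.5) tends to 0, because $\pi(\lambda)\to0$ and $\ell\ge1$. Finally $\ell\ge\delta_0n/(2m)$, so for large $n$,

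$$3r^{\ell/2}\le r^{\ell/4}\le\exp\{-\delta_0n\log(m/\lambda)/(8m)\}\le e^{-\rho n}.\qquad\square$$

For the version with fixed parameters, choose $\lambda\ge4/\alpha$ with $\pi(\lambda)<2^{-6}$, and then $m>\lambda/d_0$. Now $\ell\to\infty$, and (5.5) gives (4.2) for any $\rho<\delta_0\log(m/\lambda)/(2m)$.

### 5.3. Proof of Theorem 4.2

Choose $c'\ge c$ satisfying (4.1), and define the constants of Section 5.1 using $c'$. Condition (5.2) holds with probability $1-O(n^{-D})$. If also $B=0$, then Lemma 5.1 and induction show that every maximum exceeds $mc'\ge mc$ and every interval is accurate. The error is then at most $r^\ell$, and $r^\ell\le r^{C_1n/m}=e^{-\rho n}$ for large $n$.

Since the errors have zero mean, there is $u>0$ with $Ee^{\pm u\varepsilon}\le e^{ua/2}$. Markov's inequality gives

$$P\{|S_j|>a(j+\lambda)\}\le2e^{-ua(\lambda+j/2)}. \tag{5.6}$$

Summing over $j$ yields $\pi(\lambda)=O(e^{-ua\lambda})$. Hence $P(B>0)\le n\pi(\lambda)=O(n^{-D})$ for all $D$. $\square$

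### 5.4. Proof of Theorem 4.3

Put $\nu=\lceil\delta^{-1/s}\rceil$ and $n=\lfloor|\log\delta|^{1+\zeta/2}\rfloor$. Use the transects $x^{(1)}=i/\nu$, $0\le i\le\nu$, working outward from the one nearest the starting point. The first pilot is the ordinate of that point. Each later pilot is the estimate from the neighboring transect.

On each transect, take $n$ observations at each of $\tilde\theta\pm n^{-1}$, and let $\hat\gamma$ be the upper average minus the lower. Then run SRR with

$$n_2=n,\quad\beta=1,\quad m=\lceil\log n\rceil,\quad\lambda=m^{1/2},\quad C=\tfrac1{20},\quad c=\hat\gamma^2/8.$$

Suppose the preceding estimate has error $O(\delta)$. Then the pilot has error $O(1/\nu)=o(1/n)$, so $\hat\gamma$ has conditional mean $\gamma+O(1/n)$. By (5.6) with $\lambda=0$, we have $|\hat\gamma/\gamma-1|\le\frac1{10}$ except with probability $O(\delta^D)$ for all $D$. In that case (5.1) and (5.2) hold with $\alpha=\frac1{20}$, for small $\delta$.

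Since $\ell/|\log\delta|\to\infty$, (5.5) shows that the new estimate has error at most $\delta$, except with probability $O(\delta^D)$ for all $D$. These bounds are uniform over transects, because $|\gamma|$ is bounded below and $L$ is bounded above. We may thus add the failure probabilities over the $\nu+1$ transects.

Piecewise interpolation of degree $s-1$ through neighboring estimates now has uniform error $O(\delta+\nu^{-s})=O(\delta)$. The cost is at most $3n(\nu+1)$, which is less than $\delta^{-1/s}|\log\delta|^{1+\zeta}$ for small $\delta$. $\square$

### 5.5. Proof of Theorem 4.4

By rescaling we may take $\gamma=1$. Let $f(x)=I(x>\theta_0)$ and $\rho=1/m$, where $m\le\log n$ increases slowly to infinity.

If $c\ge\frac14$, let the errors vanish and $\lambda=m^{1/2}$. Then $T\le m/4$, no batch is significant, and a pilot with error $n^{-2\beta}$ is never improved.

Now suppose $c\le v(C)$. We shall show that the algorithm is caught in a long chain of intervals leading to the wrong point. Let the errors be $N(0,\sigma^2)$, with $\sigma>0$ small and fixed. Put $N=\lceil Cm\rceil$ and $\mu=(m+1)/2$. Take $r=1/b$, where $b\sim m^{3/4}$ is an integer such that $b-1$ does not divide $m-2N$; one of any two consecutive candidates will do. Put $M=\lfloor n^{1/2}\rfloor$ and $\theta^*=\theta_0+h_{2M}$, and note that $h_{2M}>e^{-\rho n}$ for large $n$.

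Give the interval $[z-h,z+h]$ the coordinate $y$ defined by $\theta^*-z=h(y-\mu)/\mu$. Its child with center $x_j$ has coordinate $F_j(y)=\mu+b(y-j)$. The fixed points of $F_N$ and $F_{m-N}$ are

$$y_-=N-\frac{\mu-N}{b-1},\qquad y_+=y_-+\frac{b(m-2N)}{b-1},$$

and $0<y_-<\mu<y_+<m$ for large $m$. Round any pilot satisfying (2.2), moving it by at most $h_0/m$, so that $\mathcal I_0$ has $y\in y_-+\mathbb Z$. All intervals then have this property, and so $y\ne y_+$. Call an interval *live* if $y_-<y<y_+$, and a *trap* if $y=y_-$.

*Success requires live intervals at all depths up to $M$.* The event at (4.2) implies $0<\theta^*-\hat\theta_{\rm SRR}<2h_{2M}$. Both $y-\mu$ and $y-y_+$ are multiples of $1/\{2(b-1)\}$, and $w\equiv h_M/(2b\mu)>2h_{2M}$. At depths up to $M$, therefore, $\theta^*-z$ is either nonpositive or at least $w$, so the last interval must be deeper.

If an interval has $y\le y_-$, so do all its descendants, and their centers exceed $\theta^*$. If an interval of depth at most $M$ has $y>y_+$, then $h(y-y_+)$ does not decrease on passing to descendants, and their centers are at most $\theta^*-w$. This proves the claim, and shows also that only live intervals have live children.

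*Traps are within reach.* From a live interval, the outcome $j=\min(N+y-y_-,\,m-N)$ creates either a trap or a live interval with $y_+-y$ multiplied by $b$. Since $y_+-y\ge1/b$ and $b^2>m$, at most three such steps produce a trap. The Normal density is positive, and the mean vector of a batch takes only $m+1$ values. So each prescribed outcome has probability at least some $q_m>0$ that does not otherwise depend on $n$.

*A batch on a trap of depth at most $M$ creates a trap with probability at least $0.45$.* Here $N-O(\lambda)\le i_0<N$. At $x_N$, the difference $\bar Y_2-\bar Y_1$ is Normal with mean $1-o(m^{-1/2})$ and variance of exact order $m^{-1}$. With probability tending to $\frac12$ it exceeds 1, and then $T(x_N)>mv(C)\ge mc$.

Put $\eta'=C^2/(2A)$ and $t_0=N/m$. If $\sigma$ is small then, by the strong law, $|S_j-S_N|\le\eta'|j-N|$ for all $j$ with probability at least $0.99$. On this event the calculation behind (5.4), made at $t_0$ with $r$ replaced by 0, gives $|R(t)-R(t_0)|\le C^2(t-t_0)/2$ for admissible $t$. Meanwhile $K^2/v=p^2(1-t)/t$ has slope at most $-p^2$ there, and $p\to C$. So $x_N$ is the unique maximizer, and the claim follows for large $n$.

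*Traps persist.* Let a trap $\mathcal J$ of depth $k\le M/2$ have just been created from a live interval. While it remains, the traps on the stack occupy consecutive depths. Let $H$ be twice the depth of the deepest trap, plus 1 if that trap has not yet been sampled. Initially $H=2k+1$. If $\mathcal J$ is removed, freeze $H$ at $2k-2$.

The value of $H$ changes only when the deepest trap is sampled. On its first batch, $H$ gains 2 if a trap is created and otherwise loses 1. On later batches, $H$ gains 3 if a trap is created and otherwise loses at most 2. At depths up to $M$ the increment $\Delta$ thus has conditional mean at least $\frac14$, whence, conditionally,

$$Ee^{-\Delta/40}\le1-\tfrac1{160}+\tfrac9{1600}<1.$$

At greater depths, $V=e^{-(H-2k-1)/40}$ increases by at most $e^{-(M-1)/40}$ per batch. The final value of $V$ therefore has mean at most $1+o(1)$. Removal of $\mathcal J$ makes $V=e^{3/40}$, and so has probability at most $0.95$ for large $n$.

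To conclude, consider the first appearance of a live interval at a depth $k\le M/2-3$. With conditional probability at least $q_m^3/20$, no live interval of depth $k+3$ ever appears. The probability at (4.2) is therefore at most $(1-q_m^3/20)^{\lfloor M/6\rfloor}$, which tends to 0 if $m$ increases slowly enough. $\square$
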